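# Linear Dimension Dependence for Runge–Kutta Discretizations of Stochastic Interpolant ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic interpolant connects two distributions on $\mathbb R^d$ by an ordinary differential equation (ODE). Liu, Hu, Chen and Huang (2025) bounded the total variation error of its Euler and Heun discretizations by $\tilde O(hd^2)$ and $\tilde O(h^2d^3)$, and left the optimal rates open. We prove that every explicit Runge–Kutta method of order $p$ with nodes in $[0,1]$ has error $\tilde O((hd)^p)$, for arbitrary couplings with light-tailed displacements of size $O(\sqrt d)$. Thus $\tilde O(d/\varepsilon^{1/p})$ steps suffice, and a method of growing order needs $d\operatorname{polylog}(1/\varepsilon)$ velocity evaluations. For $p\ge2$ this also improves the known rates for diffusion ODEs. The learned velocity need not be Lipschitz, and its estimation errors enter with no factor of $d$. A lower bound shows that the rate $d/\varepsilon$ for the Euler method is optimal up to logarithms.

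## 1 Introduction

Stochastic interpolants [1, 2] join samples of two distributions by a noisy path. The conditional mean of the path's velocity defines an ODE with the same marginals as the path. A sampler integrates a learned version of this ODE, so its cost is the number of velocity evaluations needed for a given accuracy.

Liu, Hu, Chen and Huang [15] gave the first total variation (TV) analysis of this cost for general interpolants. For data with bounded coordinates they obtain $\tilde O(d^2/\varepsilon)$ Euler steps and $\tilde O(d^{3/2}/\sqrt\varepsilon)$ Heun steps, assuming uniform bounds on two derivatives of the learned velocity. Their experiments suggest a milder dependence on $d$. They also point out that stochastic localization, which gives the rate $d/\varepsilon$ for diffusion models, requires a Gaussian endpoint. This raises the question:

**Is the cost of integrating a data-to-data interpolant ODE linear in the dimension?**

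We show that it is, at every order. The table lists velocity evaluations, up to logarithmic factors, for data with bounded coordinates.

| Method | General interpolants, earlier | Diffusion ODEs, earlier | This paper, both settings |
|---|---|---|---|
| Euler | $d^2/\varepsilon$ [15] | $d/\varepsilon$ [11] | $d/\varepsilon$ |
| Heun | $d^{3/2}/\sqrt\varepsilon$ [15] | $d^{3/2}/\sqrt\varepsilon$ [10, 15] | $d/\sqrt\varepsilon$ |
| Order $p$ | – | $d^{1+1/p}/\varepsilon^{1/p}$ [10] | $d/\varepsilon^{1/p}$ |
| Growing order | – | $d^{1+o(1)}/\varepsilon^{1/K_1}$, $K_1$ a large constant [19] | $d\operatorname{polylog}(1/\varepsilon)$ |

**Contributions.**

- Theorem 4 gives all the rates in the last column. Its main tool, Lemma 6, replaces stochastic localization and holds for every coupling.
- The theorem drops the Lipschitz and Hessian assumptions of [15]. It also reduces the coefficient of the drift error from $\tilde O(\sqrt d+\sqrt L)$, where $L$ is their Lipschitz constant, to $\tilde O(1)$.
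- Theorem 7 gives a matching lower bound for the Euler method on general interpolants.

## 2 Related Works

### 2.1 Stochastic Interpolants

Errors of the exactly integrated flow are studied in [1, 2, 5]. Discretizations of the stochastic dynamics are treated by Liu, Chen, Hu and Huang [14] and by Gentiloni Silveri, Conforti and Durmus [9]. Stéphanovitch [17] obtains sharp Euler rates for classes of targets whose velocity he proves to be Lipschitz. We assume no smoothness of the data.

The closest work is [15], whose setting, error measures and step-size rule we adopt. Its proof uses the TV differential inequality of Li, Di and Gu [13] and bounds the velocity and divergence errors separately at each time.

### 2.2 Diffusion Samplers

Li, Wei, Chi and Chen [11] proved the rate $d/\varepsilon$ for a first-order deterministic sampler. They track density ratios, as we do, and use the stochastic localization estimate that Benton et al. [4] brought to this subject. Cai and Li [6] make explicit the need for invertible updates in such arguments, and ensure it by an assumption on the estimator.

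Huang, Huang and Lin [10] treat Runge–Kutta methods with smooth score estimates. Li, Zhou, Wei and Chen [12] obtain $d^{1+2/p}/\varepsilon^{1/p}$ by iterated collocation, and Wei and Huang [19] let the order grow. Both [12] and [19] measure estimation errors along the numerical iterates, whereas we measure them under the true marginals.

Polylogarithmic dependence on $1/\varepsilon$ is already known for diffusions. Gatmiry, Chen and Salim [8] obtain it with polynomial dependence on the ratio of support radius to smoothing scale. Chen, Chewi, Daskalakis and Rakhlin [7] obtain it with linear dependence on an intrinsic dimension, by a rejection sampler that needs only $L^2$ score accuracy. Our result concerns standard deterministic solvers and arbitrary endpoints, and it does need Jacobian accuracy. Xun and Price [20] prove a lower bound of $\tilde\Omega(\sqrt d)$ queries for general samplers with inexact scores.

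## 3 Background on Stochastic Interpolants

Let $\omega=(x_0,x_1)\sim\nu$ be any coupling of the endpoint distributions, and let $z\sim\mathcal N(0,\mathrm{Id})$ be independent of $\omega$. The interpolant and its velocity field are
$$x_t=I(t,\omega)+\gamma(t)z,\qquad b(t,x)=\mathbb E[\dot x_t\mid x_t=x].$$
The density $\rho(t)$ of $x_t$ solves $\partial_t\rho+\nabla\cdot(\rho b)=0$ [1]. As in [15], we integrate $\dot X_t=b(t,X_t)$ over an interval $[t_0,t_N]$ on which $\gamma>0$. For a grid $t_0<\dots<t_N$, put
$$h_k=t_{k+1}-t_k,\qquad \tau_k=\frac{h_k}{\gamma(t_k)^2},\qquad h=\max_k\tau_k,\qquad S=\int_{t_0}^{t_N}\frac{dt}{\gamma(t)^2}.$$

We write $\mu_{t,x}$ for the posterior law of $\omega$ given $x_t=x$, and $\pi(H)$ for $\int H\,d\pi$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$.

## 4 Main Results for Runge–Kutta Methods

Let $\hat b$ estimate $b$. An explicit Runge–Kutta method with $m$ stages maps $x=\hat X_{t_k}$ to $\hat X_{t_{k+1}}=\hat y_{m+1}$, where
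$$\hat y_i=x+h_k\sum_{j<i}a_{ij}\,\hat b(t_{k,j},\hat y_j)\quad(1\le i\le m+1),\qquad t_{k,j}=t_k+c_jh_k .$$
We require $c_i=\sum_ja_{ij}\in[0,1]$ and $c_{m+1}=1$, and set $A=\max_i\sum_j|a_{ij}|$. The method has order $p\ge1$ if its one-step error is $O(h_k^{p+1})$ for every smooth vector field. The Euler method has $m=p=1$ and Heun's method has $m=p=2$, both with $A=1$. Let $\hat\rho(t_k)$ be the law of $\hat X_{t_k}$.

**Assumption 1.** The functions $\gamma^2$ and $I(\cdot,\omega)$ are $C^{p+1}$ on $[t_0,t_N]$. There are $K\ge1$, $D\ge d+p$ and a random variable $\Delta(\omega)\ge0$ such that, for $1\le j\le p+1$,
$$|\partial_t^j(\gamma^2)|\le j!K^j\gamma^{2-2j},\qquad \|\partial_t^jI\|\le j!K^j\gamma^{1-2j}\Delta,\qquad \mathbb E\big[\Delta^{2p+2}\mathbf 1\{\Delta^2>D\}\big]\le D^p .$$

The uniform derivative bounds used in [15] imply the first two conditions with $\Delta=\|x_0-x_1\|$. For data with bounded coordinates one can take $D=O(d+p)$. For fixed $p$, one can also take $D=O(d)$ if $\mathbb P(\Delta>C\sqrt d+u)\le e^{-u/C}$ for all $u\ge0$. Under a moment assumption alone, $D=\max\{d+p,\mathbb E[\Delta^{2p+2}]^{1/p}\}$ is always admissible.

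**Assumption 2.** The estimator satisfies
$$\sum_kh_k\sum_{j=1}^m\mathbb E\|(\hat b-b)(t_{k,j},x_{t_{k,j}})\|^2\le\varepsilon_{\rm drift}^2 .$$

**Assumption 3.** Each $\hat b(t_{k,j},\cdot)$ is $C^1$, and
$$\sum_kh_k\Big(\sum_{j=1}^m\mathbb E\|(\nabla\hat b-\nabla b)(t_{k,j},x_{t_{k,j}})\|_F^2\Big)^{1/2}\le\varepsilon_{\rm div}.$$

For Heun's method these are Assumptions 2′ and 3′ of [15]. For the Euler method, [15] measures the Jacobian error in $L^1$, while we use the stronger $L^2$ form for all methods. Some condition beyond Assumption 2 is necessary for these samplers [11].

**Theorem 4.** Under Assumptions 1–3,
$$\mathrm{TV}(\rho(t_N),\hat\rho(t_N))\le \mathrm{TV}(\rho(t_0),\hat\rho(t_0))+C\varepsilon_{\rm div}+C\sqrt{1+S}\,\varepsilon_{\rm drift}+\underbrace{m(1+S)(ChD)^p}_{\text{discretization error}},$$
where $C$ depends only on $K$ and $A$.

When $D=O(d)$, the discretization error is $\tilde O(hd)$ for Euler and $\tilde O(h^2d^2)$ for Heun. Each is smaller by a factor of $d$ than the bound in Theorems 5 and 7 of [15]. For heavy-tailed data the gain can be smaller. The last choice of $D$ above still recovers their discretization rates on their schedules, up to a factor $1+S$ and without dependence on $L$.

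### 4.1 Complexity of Runge–Kutta Methods

Following [14, 15], take $h_k=h\gamma(t_k)^2$, shortening the last step if necessary.

**Corollary 5.** Let $0<\varepsilon<1/3$.

1. A method of order $p$ makes the discretization error at most $\varepsilon$ in $N=O\big(D(1+S)^{1+1/p}(m/\varepsilon)^{1/p}\big)$ steps.
2. If Assumption 1 holds with $p=\lceil\log((1+S)/\varepsilon)\rceil$, an explicit method does so with $O(D(1+S)p^2)$ velocity evaluations.

*Proof.* Choose $ChD=(\varepsilon/(m(1+S)))^{1/p}$. Since $\gamma^2$ changes by a bounded factor over each step, $N\lesssim1+S/h$. This proves part 1.

For part 2 we use iterated Gauss collocation [18]. Let $\bar c_1,\dots,\bar c_p$ be the Gauss–Legendre nodes of $[0,1]$, with Lagrange basis $L_1,\dots,L_p$. Form Euler predictors at the nodes, apply $p-2$ Picard sweeps with coefficients $\int_0^{\bar c_i}L_j$, and finish with Gauss quadrature. Each sweep and the final quadrature gain one order, so the method has order $p$ and $m\le p^2$.

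For any choice of signs, $P=\sum_j\pm L_j$ satisfies $\int_0^1P^2=1$, because Gauss quadrature is exact for $P^2$. Hence $\sum_j|\int_0^cL_j|\le1$ for $c\in[0,1]$, and $A=1$. Now apply part 1. ∎

**Bridge interpolants.** Let $I=(1-t)x_0+tx_1$ and $\gamma^2=at(1-t)$ on $[\delta,1-\delta]$, with $a$ fixed. Then $K=O(1)$ for all $p$, and $S=O(\log(1/\delta))$. For data with bounded coordinates, Euler takes $O(d\varepsilon^{-1}\log^2(1/\delta))$ steps and Heun takes $O(d\varepsilon^{-1/2}\log^{3/2}(1/\delta))$ steps.

**Diffusion models.** The same counts hold for $x_t=tx_1+\sqrt{1-t^2}z$, with $\Delta=\|x_1\|$. For the variance-exploding form $x_t=x_1+\sqrt{T-t}\,z$ on $[0,T-\delta]$, we have $\Delta=0$. Thus $K=1$, $D=d+p$ and $S=\log(T/\delta)$ for every data distribution. Starting from $\mathcal N(0,T\,\mathrm{Id})$ adds at most $\mathbb E\|x_1\|/\sqrt T$ to the error.

### 4.2 Proof Sketch of Theorem 4

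The starting point is that the posterior moves slowly, on average, along the interpolant's own path.

**Lemma 6.** Let $\mathcal K_k=\mathbb E\,\mathrm{KL}(\mu_{t_k,x_{t_k}}\|\mu_{t_{k+1},x_{t_{k+1}}})$, where the same $(\omega,z)$ is used at both times. Under Assumption 1, if $h\le1/(20K)$, then
$$\sum_k\mathcal K_k/\tau_k\lesssim(d+\mathbb E\Delta^2)(1+S).$$

The TV error of one step is controlled by the logarithm of a density ratio. After truncating the posterior, this logarithm is holomorphic in the normalized step size on a disc of radius about $1/D$. On that disc it is bounded by $\mathcal E/D^2$, where $\mathcal E$ is a quadratic functional of the posterior. Although $\mathcal E$ can be as large as $D^2$, Lemma 6 shows that it averages to $O(D)$.

For a method of order $p$, the logarithm vanishes to order $p+1$ at zero. The Schwarz lemma then bounds it by $\tau_k^{p+1}D^{p-1}\mathcal E$, which sums to $(1+S)(hD)^p$.

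An estimation error $e$ enters at first order through $\nabla\cdot e+e\cdot\nabla\log\rho$. The $L^2$ norm of this sum has a dimension-free bound. A dimension-free Lusin–Lipschitz inequality makes each stage map injective outside a small set, which replaces the Lipschitz assumption. Appendices A and B give the full proof.

## 5 Lower Bound for the Forward Euler Method

**Theorem 7.** Let $x_t=(1-t)x_0+tx_1+\sqrt{2t(1-t)}z$. There is an absolute constant $c>0$ with the following property. For every $d\ge1/c$ and every grid in $(0,1)$ with $\max_kh_k\le c$, there is a coupling $\nu$ on $[-1,1]^d\times[-1,1]^d$ for which the Euler method with $\hat b=b$ and $\hat\rho(t_0)=\rho(t_0)$ satisfies
$$\mathrm{TV}(\rho(t_N),\hat\rho(t_N))\ge c\min\Big\{1,d\sum_kh_k^2\Big\}\ge c\min\Big\{1,\frac{d(t_N-t_0)^2}{N}\Big\}.$$

Over such grids, chosen independently of the data, the worst-case Euler complexity is therefore $d/\varepsilon$ up to factors of $\log(1/\delta)$.

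### 5.1 Proof Sketch of Theorem 7

Two density waves travel in opposite directions along the diagonal of the cube, at a speed $R\lesssim\sqrt d$. Their sum is a standing wave. The exact flow preserves the quantile of each particle, while the Euler method shifts quantiles by an amount of order $R^2\sum_kh_k^2$ wavelengths. The shift varies within each wavelength, so a bounded test function detects it. Appendix C gives the full proof.

## 6 Conclusions

Explicit Runge–Kutta methods integrate stochastic interpolant ODEs at a cost linear in the dimension, without smoothness of the data or Lipschitz bounds on the estimator. For the Euler method the rate is optimal up to logarithms. We have not proved a matching lower bound for $p\ge2$, and Theorem 7 does not cover adaptive step sizes.

## Appendix A. Technical Lemmas

In Appendices A and B, $C$ and all implied constants depend only on $K$ and $A$. In particular, they do not depend on $d$, $p$ or $m$.

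### A.1 Moments and Determinants

**Lemma A.1.** Let $Y=d+\|z\|^2+\Delta^2$. Then $\mathbb EY\le3D$ and
$$\mathbb E\big[Y^{p+1}e^{\|z\|/\sqrt D}\mathbf 1\{Y>12D\}\big]\le(CD)^p .$$

*Proof.* Assumption 1 gives $\mathbb E\Delta^2\le D+1$, which proves the first claim. For the second, use
$$Y^{p+1}\mathbf 1\{Y>12D\}\le3^{p+1}\big(\Delta^{2p+2}\mathbf 1\{\Delta^2>D\}+\|z\|^{2p+2}\mathbf 1\{\|z\|^2>4D\}\big).$$
We have $\mathbb Ee^{4\|z\|/\sqrt D}\le e^{16}\,\mathbb Ee^{\|z\|^2/(4D)}\lesssim1$. Independence and Assumption 1 therefore handle the first term. Also $\mathbb E\|z\|^{4p+4}\le(8D)^{2p+2}$ and $\mathbb P(\|z\|^2>4D)\le2^{d/2}e^{-D}\le e^{-D/2}$. By Hölder's inequality, the second term contributes at most $C(24D)^{p+1}e^{-D/8}\le(CD)^p$. ∎

For a tuple $B=(B_1,\dots,B_m)$ of complex matrices, put $\|B\|_F=\max_j\|B_j\|_F$ and define
$$J_i(B)=\mathrm{Id}+\sum_{j<i}a_{ij}B_jJ_j(B),\qquad R_i(B)=\operatorname{tr}\log J_i(B)-\sum_{j<i}a_{ij}\operatorname{tr}B_j .$$
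The logarithm is given by its power series at $\mathrm{Id}$.

**Lemma A.2.** If $\|B\|_F,\|B'\|_F\le1/(8A)$, then $\|J_i(B)-\mathrm{Id}\|_F\le1/2$ and, for every invertible $T$,
$$|R_i(B)-R_i(B')|\lesssim\|B-B'\|_F,\qquad |R_i(B)|\lesssim\|TBT^{-1}\|_F^2 .$$

*Proof.* Suppose $\theta=\|B\|_F\le1/(4A)$. Induction gives $\|J_i-\mathrm{Id}\|_F\le2A\theta\le1/2$. Hence
$$\operatorname{tr}\log J_i=\operatorname{tr}(J_i-\mathrm{Id})+O(\theta^2),\qquad |\operatorname{tr}(B_j(J_j-\mathrm{Id}))|\lesssim\theta^2,$$
so $|R_i(B)|\lesssim\theta^2$. Since $R_i$ is holomorphic, Cauchy's estimate gives the Lipschitz bound on the ball of half the radius.

The function $R_i$ is invariant under simultaneous conjugation. This proves the last bound when $\|TBT^{-1}\|_F\le1/(4A)$. Otherwise it follows from $|R_i(B)|\lesssim1$. ∎

### A.2 Two Estimates for Vector Fields

Part (a) below is the classical Bochner (Skorokhod) estimate. Part (b) adapts the semigroup argument of Ambrosio, Bruè and Trevisan [3].

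**Lemma A.3.** Let $\rho$ be the convolution of a probability measure with $\mathcal N(0,\sigma\,\mathrm{Id})$, where $\sigma\ge1/2$. Let $e$ be a $C^1$ vector field with $\alpha^2=\rho(\|e\|^2)$ and $\beta^2=\rho(\|\nabla e\|_F^2)$ finite.

(a) The function $\operatorname{div}_\rho e=\nabla\cdot e+e\cdot\nabla\log\rho$ satisfies $\rho((\operatorname{div}_\rho e)^2)\le\beta^2+2\alpha^2$.

(b) There is a Borel function $g:\mathbb R^d\to[0,\infty]$ with $\rho(g^2)\lesssim\beta^2+d\alpha^2$ such that, for all $y\ne y'$,
$$\|(\sqrt\rho\,e)(y)-(\sqrt\rho\,e)(y')\|\le\|y-y'\|\big((\sqrt\rho\,g)(y)+(\sqrt\rho\,g)(y')\big).$$

*Proof.* Put $u=\sqrt\rho\,e$. For smooth compactly supported $e$, integration by parts gives
$$\rho((\operatorname{div}_\rho e)^2)=\rho(\operatorname{tr}(\nabla e\,\nabla e))-\rho(e^\top\nabla^2\log\rho\;e),$$
$$\int\|\nabla u\|_F^2=\beta^2-\rho\Big(\|e\|^2\big(\tfrac12\operatorname{tr}\nabla^2\log\rho+\tfrac14\|\nabla\log\rho\|^2\big)\Big).$$
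The matrix $\nabla^2\log\rho+\sigma^{-1}\mathrm{Id}$ is a covariance, so $\nabla^2\log\rho\succeq-2\,\mathrm{Id}$. This gives (a) and $\int\|\nabla u\|_F^2\le\beta^2+d\alpha^2$. Both inequalities extend to general $e$ by cutoff, mollification and Fatou's lemma.

Let $P_r$ be convolution with $\mathcal N(0,r^2\mathrm{Id})$, and define
$$\phi_r=\frac{u-P_ru}{r},\qquad g_1=\sup_{r>0}\|\phi_r\|,\qquad g_2=\sup_{r>0}\big(P_r\|\nabla u\|_F^{3/2}\big)^{2/3}.$$
Since $\phi_r\to0$ as $r\to\infty$, we have $g_1^2\le\int_0^\infty(\|\phi_r\|^2+\|r\partial_r\phi_r\|^2)\,dr/r$. The Fourier multiplier of $u\mapsto\phi_r$ is $\|\xi\|\,n(r\|\xi\|)$, where $n(v)=(1-e^{-v^2/2})/v$. As $\int_0^\infty(n^2+v^2n'^2)\,dv/v<\infty$, Plancherel's theorem gives $\int g_1^2\lesssim\int\|\nabla u\|_F^2$.

The maximal theorem for symmetric Markov semigroups [16, Chapter III] states that $\|\sup_rP_r|f|\|_{L^q}\le C_q\|f\|_{L^q}$ for $q>1$, with $C_q$ depending only on $q$. Taking $q=4/3$ gives $\int g_2^2\lesssim\int\|\nabla u\|_F^2$.

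Now let $r=\|y-y'\|$ and let $y''$ lie on the segment $[y,y']$. The density of $\mathcal N(y'',r^2\mathrm{Id})$ relative to $\mathcal N(y,r^2\mathrm{Id})$ has $L^3$ norm at most $3$. By Hölder's inequality, $\|\nabla P_ru(y'')\|_F\le3g_2(y)$. Hence $\|u(y)-u(y')\|\le r(g_1(y)+3g_2(y)+g_1(y'))$. Take $g=(g_1+3g_2)/\sqrt\rho$. ∎

### A.3 Proof of Lemma 6

Write $\gamma_k=\gamma(t_k)$. On step $k$ we have $\gamma^2\asymp\gamma_k^2$, so $\sum_k\tau_k\asymp S$. Fix $(\omega,z)$. For another latent value $\omega'$, put
$$\zeta_t=z+\frac{I(t,\omega)-I(t,\omega')}{\gamma(t)},\qquad U_t=-\tfrac12\|\zeta_t\|^2,\qquad n_t=\|\zeta_t\|+\|z\|+\Delta(\omega)+\Delta(\omega').$$
The posterior $\mu_k:=\mu_{t_k,x_{t_k}}$ is proportional to $e^{U_{t_k}}\nu(d\omega')$. Assumption 1 gives
$$\|\partial_t^j\zeta_t\|\lesssim\gamma^{-2j}n_t,\qquad |\partial_t^jU_t|\lesssim\gamma^{-2j}n_t^2\qquad(j=1,2).\tag{1}$$
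By Grönwall's inequality, $n_t$ changes by at most a constant factor on each step.

Let $D_0=d+\mathbb E\Delta^2$. If $\omega'\sim\mu_k$, Bayes' rule shows that $(\omega',\zeta_{t_k})$ has the law of $(\omega,z)$. Thus $\mathbb E\mu_k(n_{t_k}^2)\lesssim D_0$, and $P_k:=\mathbb E\mu_k(\dot U_{t_k})$ satisfies $|P_k|\lesssim D_0/\gamma_k^2$.

Put $W=U_{t_{k+1}}-U_{t_k}$. Then
$$\mathrm{KL}(\mu_k\|\mu_{k+1})+\mathrm{KL}(\mu_{k+1}\|\mu_k)=\mu_{k+1}(W)-\mu_k(W).$$
Expand $W$ at $t_{k+1}$ in the first term and at $t_k$ in the second. By (1),
$$\mathcal K_k\le h_k(P_{k+1}-P_k)+CD_0\tau_k^2 .$$
Since $|\gamma_{k+1}^2-\gamma_k^2|\le Kh_k$, division by $\tau_k$ gives
$$\mathcal K_k/\tau_k\le\gamma_{k+1}^2P_{k+1}-\gamma_k^2P_k+CD_0\tau_k .$$
Summing over $k$ proves the lemma. ∎

## Appendix B. Proof of Theorem 4

We will choose small constants $r_0,r_1,r_2$, in that order. We may assume that $hD$ is smaller than a constant depending on them, and that $\varepsilon_{\rm drift},\varepsilon_{\rm div}\le1$. Otherwise the claimed bound is at least $1$.

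### B.1 Normalization and the Local Model

Fix $k$ and put $\tau=\tau_k$. Measure time from $t_k$ in units of $\gamma(t_k)^2$, and space in units of $\gamma(t_k)$. Runge–Kutta methods commute with this change, and we keep the names $\rho,b,\hat b$. The interpolant becomes $I_s+\sqrt{\sigma_s}z$ for $0\le s\le\tau$, with $\sigma_0=1$, $0.9\le\sigma_s\le1.1$ and
$$|\partial_s^j\sigma_s|\le j!(2K)^j,\qquad\|\partial_s^jI_s\|\le j!(2K)^j\Delta\qquad(1\le j\le p+1).\tag{2}$$

Fix $x\in\mathbb R^d$, and let $\mu$ be the posterior at $(0,x)$. Expectations over $x$ are taken under $\rho(0)$. Let $\varphi_s(\cdot|\omega)$ be the density of $\mathcal N(I_s,\sigma_s\mathrm{Id})$. Define functions of $(s,y,\omega)$ by
$$\ell=\log\frac{\varphi_s(y|\omega)}{\varphi_0(x|\omega)},\quad Z=\frac{y-I_s}{\sigma_s},\quad V=\dot I_s+\frac{\dot\sigma_s}2Z,\quad\kappa=\frac{\dot\sigma_s}{2\sigma_s},\quad\Theta=Z\cdot V-d\kappa .$$
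Then $\nabla_y\ell=-Z$ and $\partial_s\ell=\Theta$. A subscript $0$ denotes the value at $(0,x)$. Put $Y=d+\|Z_0\|^2+\Delta^2$.

For a measure $\pi$ of total mass one, set
$$\rho^\pi=\pi(e^\ell),\qquad\langle H\rangle=\pi(e^\ell H)/\rho^\pi,\qquad b^\pi=\langle V\rangle .$$
Differentiation gives
$$\nabla\log\rho^\pi=-\langle Z\rangle,\qquad\nabla b^\pi=\kappa\,\mathrm{Id}-\langle VZ^\top\rangle+\langle V\rangle\langle Z\rangle^\top,\qquad\nabla\cdot b^\pi=-\langle\Theta-Z\cdot b^\pi\rangle.\tag{3}$$
The last identity is the continuity equation for $(\rho^\pi,b^\pi)$. With $\pi=\mu$, these formulas give the true $\rho(s,y)/\rho(0,x)$ and $b(s,y)$.

From now on, $\rho^\pi$ and $b^\pi$ refer to the *local model*, in which $I_s$ and $\sigma_s$ are replaced by their Taylor polynomials of degree $p$ at $0$. This changes neither (3) nor the values at $(0,x)$. The model extends holomorphically in $(s,y)$, with dot products understood bilinearly.

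Let $\Lambda\ge d$. Let $\pi$ be a complex measure of mass one, carried by $\{Y\le\Lambda\}$, with variation norm $\|\pi\|\le2$. Consider the complex domain
$$\mathcal D_\Lambda=\{|s|\le r_0/\Lambda,\ \|y-x\|\le r_0/\sqrt\Lambda\}.$$
By (2), the first two derivatives of the Taylor polynomials of $\sigma$ and $I$ are $O(1)$ and $O(\Delta)$ there, uniformly in $p$. So for small $r_0\le1/2$, on $\mathcal D_\Lambda$ and for $Y\le\Lambda$,
$$|\ell|\le\tfrac18,\qquad\|Z\|+\|V\|\lesssim\sqrt Y,\qquad\|Z-Z_0\|+\|V-V_0\|\lesssim\Lambda^{-1/2},\qquad|\kappa|+|\Theta-\Theta_0|\lesssim1.\tag{4}$$
It follows that
$$|\rho^\pi-1|\le\tfrac13,\qquad\|b^\pi\|+\|\nabla\log\rho^\pi\|\lesssim\sqrt\Lambda,\qquad\|\nabla b^\pi\|_*\lesssim\Lambda.\tag{5}$$

### B.2 Controlling the Error in the Local Model

Take a complex step $|\eta|\le r_1/\Lambda$ and vectors $e_j\in\mathbb C^d$ with $\epsilon:=\max_j\|e_j\|\le\sqrt\Lambda$. Define
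$$y_i=x+\eta\sum_{j<i}a_{ij}v_j,\qquad v_j=b^\pi_j+e_j,\qquad B_j=\eta\nabla b^\pi_j .$$
A subscript $j\ge1$ on a field means evaluation at $(c_j\eta,y_j)$. For small $r_1\le1/(16A)$, induction using (5) keeps all stages in $\mathcal D_\Lambda$ and gives $\|B\|_F\le1/(16A)$. Set
$$F_i^\pi(\eta,e)=\log\rho_i^\pi+\operatorname{tr}\log J_i(B)-\eta\sum_{j<i}a_{ij}\,e_j\cdot\nabla\log\rho^\pi_j .$$
This is holomorphic in $\eta$, $e$ and $\pi$. By (5) and Lemma A.2, $|F_i^\pi|\lesssim1$.

For a probability measure $\pi$, let $\Sigma=\operatorname{Cov}_\pi(Z_0)$ and define
$$\mathcal Q(\pi)=\pi(\Theta_0^2)+\pi(V_0^\top\Sigma V_0),\qquad\mathcal E=\Lambda+\mathcal Q(\pi).$$
By (4), $\mathcal E\lesssim\Lambda\,\pi(Y)\le\Lambda^2$.

**Lemma B.1.** For probability measures $\pi,\pi'$ carried by $\{Y\le\Lambda\}$:

(a) $|F_i^\pi(\eta,e)-F_i^\pi(\eta,0)|\lesssim\Lambda^{-3/2}\mathcal E^{1/2}\epsilon+\epsilon^2/\Lambda$.

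(b) $|F^\pi_{m+1}(\eta,0)|\lesssim(\Lambda|\eta|/r_1)^{p+1}\,\mathcal E/\Lambda^2$.

(c) $|F^\pi_{m+1}(\eta,0)-F^{\pi'}_{m+1}(\eta,0)|\lesssim(\Lambda|\eta|/r_1)^{p+1}\|\pi-\pi'\|$.

*Proof.* We first show that, for all admissible $\eta$ and $e$,
$$|F_i^\pi(\eta,e)|\lesssim\chi^2,\qquad\text{where }\chi^2=(\mathcal E+\Lambda\epsilon^2)/\Lambda^2\ge1/\Lambda.\tag{6}$$
By (3),
$$F_i^\pi=\log\pi(e^{\ell_i})-\eta\sum_ja_{ij}\langle\Theta-Z\cdot v_j\rangle_j+R_i(B).\tag{7}$$
Let $T=(\mathrm{Id}+\Sigma)^{1/2}$, so $\|T\|\le\sqrt{2\Lambda}$. Write $\operatorname{sd}$ for standard deviation under $\pi$. By (4), throughout $\mathcal D_\Lambda$,
$$\pi(\|TV\|^2)\lesssim\mathcal E,\qquad\|Tb^\pi\|^2\lesssim\mathcal E,\qquad\operatorname{sd}(Z\cdot u)\lesssim\|Tu\|\quad(u\in\mathbb C^d).\tag{8}$$

*The last term of (7).* We have $\kappa\,\mathrm{Id}-\nabla b^\pi=\langle(V-b^\pi)(Z-\pi(Z))^\top\rangle$. After conjugation by $T$, this matrix factors through $L^2(\pi)$ as the composition of
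$$u\mapsto(Z-\pi(Z))\cdot T^{-1}u\qquad\text{and}\qquad H\mapsto\langle T(V-b^\pi)H\rangle .$$
By (8), the first map has operator norm $O(1)$ and the second has Hilbert–Schmidt norm $O(\sqrt{\mathcal E})$. Also $\|\kappa\,\mathrm{Id}\|_F^2\lesssim d\le\mathcal E$. Hence $\|T\nabla b^\pi T^{-1}\|_F^2\lesssim\mathcal E$, and Lemma A.2 gives $|R_i(B)|\lesssim\chi^2$.

*The first two terms.* Put $\lambda_j=\eta(\Theta_0-Z_0\cdot v_j)$. By (8), $\operatorname{sd}(\lambda_j)\lesssim\chi$. By (4) and $c_i=\sum_ja_{ij}$,
$$\ell_i=\sum_ja_{ij}\lambda_j+O(1/\Lambda),\qquad\eta(\Theta_j-Z_j\cdot v_j)=\lambda_j+O(1/\Lambda).$$
In particular $\operatorname{sd}(\ell_i)\lesssim\chi$. For $|\ell|\le1/8$, expanding the exponential around $\pi(\ell)$ gives
$$|\log\pi(e^\ell)-\pi(\ell)|\lesssim\operatorname{sd}(\ell)^2,\qquad|\langle H\rangle-\pi(H)|\lesssim\operatorname{sd}(\ell)\operatorname{sd}(H).$$
So the logarithm and the subtracted sum in (7) both equal $\sum_ja_{ij}\pi(\lambda_j)+O(\chi^2)$. This proves (6).

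*(a)* Let $\epsilon_0=\min\{\sqrt\Lambda,\sqrt{\mathcal E/\Lambda}\}\asymp\sqrt{\mathcal E/\Lambda}$. If $\epsilon\ge\epsilon_0$, use (6). If $0<\epsilon<\epsilon_0$, apply the Schwarz lemma to $w\mapsto F_i^\pi(\eta,we)-F_i^\pi(\eta,0)$ on $|w|\le\epsilon_0/\epsilon$. By (6), its value at $1$ is $O((\epsilon/\epsilon_0)\mathcal E/\Lambda^2)$.

*(b)* Let $\Phi_\eta$ be the exact flow of $b^\pi$, and $\Psi_\eta$ its Runge–Kutta map. The continuity equation gives $\rho^\pi(\eta,\Phi_\eta(x))\det\nabla\Phi_\eta(x)=1$. Both maps are jointly analytic in the step and the starting point near $(0,x)$. Their Taylor coefficients in $\eta$ agree through order $p$ at every starting point, so the same holds for their Jacobians. Therefore
$$F^\pi_{m+1}(\eta,0)=\log\big(\rho^\pi(\eta,\Psi_\eta(x))\det\nabla\Psi_\eta(x)\big)$$
has a zero of order at least $p+1$ at $\eta=0$. The Schwarz lemma and (6) give (b).

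*(c)* If $0<\|\pi-\pi'\|\le1$, the measures $\pi+w(\pi'-\pi)$ are admissible for $|w|\le1/\|\pi-\pi'\|$. Since $|F|\lesssim1$, the Schwarz lemma in $w$ bounds the difference in (c) by $C\|\pi-\pi'\|$ for all $|\eta|\le r_1/\Lambda$. This bound is immediate in the other cases. The difference has a zero of order at least $p+1$ in $\eta$, so a second application gives (c). ∎

### B.3 Comparison with the True Velocity

From now on take $\Lambda=r_1/\tau$, which we may assume is at least $24D$. Let $\pi=\mu(\cdot\mid Y\le\Lambda)$ and $\bar Y=\pi(Y)$. Let $\mathcal B_x$ be the real ball of radius $r_0/\sqrt\Lambda$ around $x$.

**Lemma B.2.** There is a Borel function $\xi(x)\ge0$ with $\mathbb E\xi\le m\tau(C\tau D)^p$ and the following property. If $\xi(x)\le r_2$, then $\mu(Y\le\Lambda)\ge1/2$, and at every $(c_i\tau,y)$ with $y\in\mathcal B_x$,
$$\Big|\log\frac{\rho}{\rho(0,x)}-\log\rho^\pi\Big|\lesssim\xi,\qquad\|\nabla\log\rho-\nabla\log\rho^\pi\|\lesssim\sqrt\Lambda\,\xi,$$
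$$\sqrt{\bar Y}\,\|b-b^\pi\|+\|b-b^\pi\|^2+\|\nabla b-\nabla b^\pi\|_*\lesssim\Lambda\xi .$$
The implied constants do not depend on $r_2$ once it is small.

*Proof.* A superscript $\circ$ marks quantities computed with the true $I_s,\sigma_s$. Let $\varkappa=(C\tau)^p\le1$, and define
$$\xi=\frac{\varkappa\,\mu(Y)}\Lambda+\sum_{i=1}^{m+1}\mu\Big(\mathbf 1\{Y>\Lambda\}\frac Y\Lambda\sup_{y\in\mathcal B_x}e^{\ell^\circ(c_i\tau,y)}\Big).$$
The term $i=1$ shows that $\mu(Y>\Lambda)\le\xi$.

*The mean of $\xi$.* The first term has mean $O(\varkappa\tau D)$. For the others, use
$$\rho(0,x)\,e^{\ell^\circ(s,y)}\mu(d\omega)=\varphi_s(y|\omega)\,\nu(d\omega)$$
and substitute $x=I_s+\sqrt{\sigma_s}\tilde z$. Then $\sup_{\mathcal B_x}\varphi_s(\cdot|\omega)\le\varphi_s(x|\omega)e^{\|\tilde z\|/\sqrt D}$. Also $Y\le2\tilde Y$ with $\tilde Y=d+\|\tilde z\|^2+\Delta^2$, because $\|I_s-I_0\|\le\Delta/10$. By Lemma A.1, each term has mean at most
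$$\mathbb E\big[(2\tilde Y/\Lambda)^{p+1}e^{\|\tilde z\|/\sqrt D}\mathbf 1\{\tilde Y>12D\}\big]\le\tau(C\tau D)^p .$$

*The comparison.* Let $H$ range over $1$, $Z/\sqrt\Lambda$, $V/\sqrt\Lambda$ and $VZ^\top/\Lambda$, with the nuclear norm on matrices. On $\{Y>\Lambda\}$ we have $\|H^\circ\|\lesssim Y/\Lambda$, so this set contributes $O(\xi)$ to $\mu(e^{\ell^\circ}H^\circ)$. On $\{Y\le\Lambda\}$, Taylor's theorem and (2) give
$$|\ell^\circ-\ell|\lesssim\tau\varkappa Y,\quad\|Z^\circ-Z\|\lesssim\tau\varkappa\sqrt Y,\quad\|V^\circ-V\|\lesssim\varkappa\sqrt Y,\quad|\kappa^\circ-\kappa|\lesssim\varkappa .$$
We have $\tau\le1/\Lambda$ and $\varkappa\bar Y\le2\Lambda\xi$. Hence $\mu(e^{\ell^\circ}H^\circ)-\pi(e^\ell H)=O(\xi)$, with an additional $O(\varkappa\sqrt{\bar Y/\Lambda})$ when $H=V/\sqrt\Lambda$.

For small $r_2$ the denominators are bounded below. Taking ratios gives the first two claims and
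$$\|b-b^\pi\|\lesssim\sqrt\Lambda\,\xi+\varkappa\sqrt{\bar Y}.$$
This implies both bounds on $b-b^\pi$. The Jacobian bound follows from (3), using $\|\langle Z\rangle\|\lesssim\sqrt{\bar Y}$ and $d\varkappa\le\bar Y\varkappa\le2\Lambda\xi$. ∎

### B.4 Controlling the Discretization Error

Let $G_1=\{\xi\le r_2\}$ and $Q_k=D+\mathcal K_k/\tau^2$.

**Lemma B.3.** We have
$$\mathbb E[\mathbf 1_{G_1}\mathcal Q(\pi)]\lesssim Q_k,\qquad\mathbb E\big[\mathbf 1_{G_1}|F^\pi_{m+1}(\tau,0)|\big]\le\tau(C\tau D)^p\,Q_k/D .$$

*Proof.* On $G_1$ we have $\pi\le2\mu$. Under the joint law of $(x,\omega)$, the vector $Z_0$ is standard Gaussian and independent of $\omega$. Since $\Theta_0=Z_0\cdot\dot I_0+\kappa_0(\|Z_0\|^2-d)$,
$$\mathbb E\mu(\Theta_0^2)=\mathbb E\|\dot I_0\|^2+2d\kappa_0^2\lesssim D.\tag{9}$$

Fix $x\in G_1$ and $\omega$ with $Y(\omega)\le\Lambda$. These determine $z$, and hence the function $W(\omega')$ of Section A.3. For $Y(\omega')\le\Lambda$, (1) and $\tau\Lambda\le1$ give $|W|\le C_1$ for a constant $C_1$, and
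$$W(\omega')=\tau\big(\Theta_0(\omega')+d\kappa_0-Z_0(\omega')\cdot V_0(\omega)\big)+O(\tau).$$
With $\psi(u)=e^u-1-u$ and $a=\log\mu(e^W)$, we have $\mathrm{KL}(\mu_k\|\mu_{k+1})=\mu(\psi(W-a))$. Let $a'$ be the point of $[-C_1,C_1]$ nearest to $a$. Since $\psi(u)\gtrsim\min\{u^2,1\}$, we get $(W-a')^2\lesssim\psi(W-a)$ on $\{Y\le\Lambda\}$. Thus $\operatorname{Var}_\pi(W)\lesssim\mathrm{KL}(\mu_k\|\mu_{k+1})$, and so
$$V_0(\omega)^\top\Sigma V_0(\omega)\lesssim\tau^{-2}\mathrm{KL}(\mu_k\|\mu_{k+1})+\pi(\Theta_0^2)+1 .$$
Integrate over $\omega\sim\pi\le2\mu$ and then over $x$. Together with (9), this proves the first claim.

For the second claim, take levels $\Lambda_n=2^n\Lambda_0$ for $0\le n\le n_*$, with $\Lambda_0\in[12D,24D)$ and $\Lambda_{n_*}=\Lambda$. Let $n_0$ be the first index with $\mu(Y\le\Lambda_{n_0})\ge1/2$. For $n\ge n_0$, put $\pi_n=\mu(\cdot\mid Y\le\Lambda_n)$. We telescope $F^{\pi_n}_{m+1}(\tau,0)$, applying Lemma B.1 at level $\Lambda_n$.

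- For $n>n_0$, use part (c) and $\|\pi_n-\pi_{n-1}\|\le4\mu(Y>\Lambda_{n-1})$.
- If $n_0>0$, bound the initial term by part (b), using $\mathcal E\lesssim\Lambda_{n_0}^2$ and $1\le2\mu(Y>\Lambda_{n_0-1})$.
- If $n_0=0$, bound it by part (b), using $\mathcal Q(\pi_0)\le4\mathcal Q(\pi)$. This holds because $\pi_0\le2\pi$.

Summing the geometric series gives
$$|F^\pi_{m+1}(\tau,0)|\lesssim(\tau/r_1)^{p+1}\Big[\Lambda_0^{p-1}(\Lambda_0+\mathcal Q(\pi))+\mu\big((2Y)^{p+1}\mathbf 1\{Y>12D\}\big)\Big].$$
Take expectations, and use the first claim and Lemma A.1. ∎

### B.5 Controlling the Estimation Error

Let $\hat y_i(x)$ be the stages of the actual method. Put $\hat e_j=(\hat b-b)(c_j\tau,\cdot)$. Apply Lemma A.3 to $\hat e_j$ and $\rho(c_j\tau)$, obtaining $\alpha_j,\beta_j,g_j$. Write $\alpha^2=\sum_j\alpha_j^2$ and $\beta^2=\sum_j\beta_j^2$. Define
$$q_j=\frac{\|\hat e_j\|}{\sqrt\Lambda}+\frac{|\operatorname{div}_\rho\hat e_j|+\|\nabla\hat e_j\|_F+g_j}{\Lambda},\qquad G_{j+1}=G_j\cap\{x:q_j(\hat y_j(x))\le\tfrac12\}.$$
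Since $d\le\Lambda\asymp1/\tau$,
$$\sum_j\|q_j\|^2_{L^2(\rho(c_j\tau))}\lesssim\tau\alpha^2+\tau^2\beta^2.\tag{10}$$

**Lemma B.4.** On $G_i$, the map $\hat y_i$ is injective and has positive Jacobian determinant. There the function
$$f_i(x)=\log\frac{\rho(c_i\tau,\hat y_i(x))\det\nabla\hat y_i(x)}{\rho(0,x)}$$
satisfies
$$|f_i|\lesssim|F_i^\pi(\tau,0)|+\xi+\max_{j<i}\Big[\tau|\operatorname{div}_\rho\hat e_j|+\tau\|\nabla\hat e_j\|_F+\tau^{3/2}\mathcal E^{1/2}\|\hat e_j\|+\tau\|\hat e_j\|^2\Big],\tag{11}$$
where the fields indexed by $j$ are evaluated at $\hat y_j(x)$. In particular, $|f_i|\lesssim1$ on $G_i$.

*Proof.* Choose $r_2$ so small that Lemma B.2 gives $\|b-b^\pi\|\le\sqrt\Lambda/2$, $\|\nabla b-\nabla b^\pi\|_*\le\Lambda/2$ and $\|\nabla\log\rho-\nabla\log\rho^\pi\|\le\sqrt\Lambda$.

*The estimate.* Fix $x\in G_i$. For $j<i$, let $e_j$ and $E_j$ be the value and Jacobian of $\hat b-b^\pi$ at $(c_j\tau,\hat y_j)$. Set them to zero for $j\ge i$. By induction, $\hat y_j\in\mathcal B_x$ for $j\le i$, with $\|e_j\|\le\sqrt\Lambda$ and $\|E_j\|_F\le\Lambda$.

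Thus the $\hat y_j$, $j\le i$, are the stages of Section B.2 with $\eta=\tau$, and $\nabla\hat y_i=J_i(B+\tau E)$. By Lemma A.2 its determinant is positive. Lemmas A.2 and B.2 give
$$f_i=F_i^\pi(\tau,e)+\tau\sum_ja_{ij}\big(\operatorname{tr}E_j+e_j\cdot\nabla\log\rho_j^\pi\big)+O(\xi+\tau\|E\|_F).$$
Write $e_j=\hat e_j+(b-b^\pi)_j$. Lemma B.2 and $\|\nabla\log\rho^\pi\|\lesssim\sqrt{\bar Y}$ give
$$\operatorname{tr}E_j+e_j\cdot\nabla\log\rho_j^\pi=\operatorname{div}_\rho\hat e_j+O(\Lambda\xi),\qquad\|E_j\|_F\le\|\nabla\hat e_j\|_F+O(\Lambda\xi).$$
Now apply Lemma B.1(a). Because $\mathcal E\lesssim\Lambda\bar Y$, the part $b-b^\pi$ of $e_j$ contributes $O(\xi)$ there. This proves (11). Every term in (11) is $O(1)$ on $G_i$.

*Injectivity.* Suppose $x,x'\in G_i$ and $\hat y_i(x)=\hat y_i(x')$. In the rest of this proof, implied constants are independent of $r_1$, by (5) and the choice of $r_2$.

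Each stage up to $i$ lies within $O(r_1/\sqrt\Lambda)$ of its starting point. So for small $r_1$, these stages lie in $\mathcal B_x$ for both $x$ and $x'$. On that ball, at stage times, $\|\nabla b\|\lesssim\Lambda$ and $\|\nabla\log\rho\|\lesssim\sqrt\Lambda$.

Take $j<i$, $y=\hat y_j(x)$ and $y'=\hat y_j(x')$. Then $|\sqrt{\rho(y')/\rho(y)}-1|\lesssim\sqrt\Lambda\|y-y'\|\lesssim1$. Lemma A.3(b) and $q_j\le1/2$ give
$$\|\hat e_j(y)-\hat e_j(y')\|\lesssim\big(g_j(y)+g_j(y')+\sqrt\Lambda\|\hat e_j(y')\|\big)\|y-y'\|\lesssim\Lambda\|y-y'\|.$$
Hence, for small $r_1=\tau\Lambda$, the differences $w_j=\hat y_j(x)-\hat y_j(x')$ satisfy
$$\|w_j-w_1\|\le\tfrac13\max_{l<j}\|w_l\|\qquad(2\le j\le i).$$
Induction gives $\|w_j\|\le\frac32\|w_1\|$, and then $0=\|w_i\|\ge\frac12\|w_1\|$. So $x=x'$. ∎

### B.6 Completing the Proof

By Lemma B.4 and the area formula, every Borel function $H\ge0$ satisfies
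$$\mathbb E[\mathbf 1_{G_i}e^{f_i}H(\hat y_i)]\le\int H\rho(c_i\tau),\qquad\mathbb E[\mathbf 1_{G_i}H(\hat y_i)]\lesssim\int H\rho(c_i\tau).\tag{12}$$
Let $G=G_{m+1}$, and let $\mathrm{err}_k$ be the TV distance between $(\hat y_{m+1})_\#\rho(0)$ and $\rho(\tau)$. By (12), both measures dominate the image of $\mathbf 1_G\min\{1,e^{f_{m+1}}\}\rho(0)$ under $\hat y_{m+1}$. Therefore
$$\mathrm{err}_k\le\mathbb P(G^c)+\mathbb E[\mathbf 1_G|f_{m+1}|].$$

Markov's inequality, (10) and (12) give $\mathbb P(G^c)\lesssim\mathbb E\xi+\tau\alpha^2+\tau^2\beta^2$. For the second term use (11). Bound each maximum over $j$ by a root sum of squares, or by a sum for the quadratic term. Then apply Cauchy–Schwarz, (12) and Lemma B.3, which gives $\mathbb E[\mathbf 1_{G_1}\mathcal E]\lesssim\tau^{-1}+Q_k$. Writing $\alpha_{(k)},\beta_{(k)}$ for the values of $\alpha,\beta$ on step $k$, we obtain
$$\mathrm{err}_k\lesssim m(ChD)^p\frac{\tau_kQ_k}D+\big(\tau_k+\tau_k^{3/2}Q_k^{1/2}\big)\alpha_{(k)}+\tau_k\beta_{(k)}+\tau_k\alpha_{(k)}^2+\tau_k^2\beta_{(k)}^2 .$$

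Undoing the normalization, Assumptions 2 and 3 read $\sum_k\tau_k\alpha_{(k)}^2\le\varepsilon_{\rm drift}^2$ and $\sum_k\tau_k\beta_{(k)}\le\varepsilon_{\rm div}$. Lemma 6 gives $\sum_k\tau_kQ_k\lesssim D(1+S)$. By Cauchy–Schwarz and $hD\le1$,
$$\sum_k\big(\tau_k+\tau_k^{3/2}Q_k^{1/2}\big)\alpha_{(k)}\lesssim\big(\sqrt S+\sqrt{hD(1+S)}\big)\varepsilon_{\rm drift}\lesssim\sqrt{1+S}\,\varepsilon_{\rm drift}.$$
The quadratic terms sum to at most $\varepsilon_{\rm drift}^2+\varepsilon_{\rm div}^2\le\varepsilon_{\rm drift}+\varepsilon_{\rm div}$.

Finally, applying the same map to two measures cannot increase their TV distance, so
$$\mathrm{TV}(\rho(t_{k+1}),\hat\rho(t_{k+1}))\le\mathrm{TV}(\rho(t_k),\hat\rho(t_k))+\mathrm{err}_k .$$
Summing over $k$ proves Theorem 4. ∎

## Appendix C. Proof of Theorem 7

All implied constants in this appendix are absolute.

### C.1 The Construction

Fix a small absolute constant $\epsilon>0$. Let $R$ be a large multiple of $\pi$ with $3R\le\sqrt d$, and let $\vartheta\in\{0,\pi/2\}$. Draw a uniform sign $\varsigma$. Given $\varsigma$, draw $u$ from the density
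$$\frac{1+\epsilon\cos(u-\varsigma\vartheta)}{4R}\quad\text{on }[-2R,2R].$$
With $\mathbf n=(1,\dots,1)/\sqrt d$, put $x_0=u\mathbf n$ and $x_1=(u+\varsigma R)\mathbf n$. Both lie in $[-1,1]^d$.

The component of the interpolant orthogonal to $\mathbf n$ is independent Gaussian noise. So the $\mathbf n$-coordinate of the Euler iterates follows the Euler method for the scalar interpolant $u+\varsigma Rt+\gamma z$. Projection cannot increase TV, so it suffices to treat this scalar problem.

Use the time variable $\theta=Rt$, with primes denoting $\theta$-derivatives. Define
$$M(\theta,x)=4R\int_0^x\rho(t,y)\,dy .$$
The density is even, so $M/(4R)+1/2$ is its distribution function. Hence $M(\theta,x_t)$ is uniform on $[-2R,2R]$ at every time, and the velocity in time $\theta$ is $v=-M_\theta/M_x$.

For $|x|\le R/2$, extend the integral over $u$ that defines $\rho$ to all of $\mathbb R$. The added Gaussians have variance at most $1/2$ and centers at distance at least $R/2$ from $x$. Their contribution and its derivatives through order three are exponentially small in $R^2$, uniformly in $t\in(0,1)$. Thus, in $C^3$ on this region,
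$$M=x+a\sin x+O(1/R),\qquad a=\epsilon e^{-t(1-t)}\cos(\theta+\vartheta).\tag{13}$$

### C.2 The Drift of the Quantiles

Let $\theta_k=Rt_k$, $\eta_k=Rh_k$, $\Xi=\sum_k\eta_k^2$ and $M_k=M(\theta_k,\hat X_{t_k})$. Assume $\Xi\le\Xi_0$ for a small constant $\Xi_0$. Since $M_\theta+vM_x=0$, Taylor expansion along an Euler step within $|x|\le R/2$ gives
$$M_{k+1}-M_k=\tfrac12\eta_k^2\,\Gamma(\theta_k,M_k)+O(\eta_k^3),\qquad\Gamma=M_{\theta\theta}+2vM_{\theta x}+v^2M_{xx}.$$
Here $\Gamma$ is regarded as a function of $(\theta,M)$. By (13) it is bounded and Lipschitz in $M$.

If $M_0\in[0,R/4]$, induction shows that $|M_k-M_0|\lesssim\Xi$ and that every step stays in $|x|\le R/2$. For these trajectories,
$$M_N-M_0=\tfrac12\sum_k\eta_k^2\,\Gamma(\theta_k,M_0)+O(\Xi^{3/2}).\tag{14}$$
Up to errors $O(\epsilon^2+1/R)$, (13) gives $v=-a'\sin x$ and $\sin x=\sin M-\frac a2\sin2M$. Therefore
$$\Gamma=a''\sin M-\big(a'^2+\tfrac12aa''\big)\sin2M+O(\epsilon^3+1/R).\tag{15}$$

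### C.3 The Test Function

Choose an integer $n$ such that $J=[\pi/2,\pi/2+2\pi n]$ lies in $[0,R/4]$ and has length at least $R/8$. Put $\psi(M)=(1+\cos2M)\mathbf 1_J(M)$. Then $0\le\psi\le2$, and $\partial_M\psi=-2\sin(2M)\mathbf 1_J$ is Lipschitz. By (15) and orthogonality,
$$\frac1{|J|}\int_J\Gamma\,\partial_M\psi\,dM=\epsilon^2e^{-2t(1-t)}\Big(\sin^2(\theta+\vartheta)-\tfrac12\cos^2(\theta+\vartheta)\Big)+O(\epsilon^3+1/R).$$
The bracket averages to $1/4$ over the two values of $\vartheta$. For small $\epsilon$ and all $R\ge R_0(\epsilon)$, the averaged right side is at least $\epsilon^2/8$ at every time.

Trajectories with $M_0\notin J$ contribute nonnegatively to $\mathbb E[\psi(M_N)-\psi(M_0)]$, and $\mathbb P(M_0\in J)\ge1/32$. By (14), for at least one value of $\vartheta$,
$$\mathbb E\psi(M_N)-\mathbb E\psi(M_0)\ge\frac{\epsilon^2\Xi}{512}-C\Xi^{3/2}\ge\frac{\epsilon^2\Xi}{1024},$$
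provided $\Xi_0$ is small. Under the true terminal law, $M(\theta_N,\cdot)$ has the same distribution as $M_0$. The TV error is therefore at least $\epsilon^2\Xi/2048$.

Finally, let $R$ be the largest multiple of $\pi$ with $R^2\le\min\{d/9,\ \Xi_0/\sum_kh_k^2\}$. Since $d\ge1/c$ and $\sum_kh_k^2\le c$, a small enough $c$ ensures $R\ge R_0$. Then $\Xi\asymp\min\{1,d\sum_kh_k^2\}$, which proves the first inequality of the theorem. The second follows from Cauchy–Schwarz. ∎
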